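# Minimax rates for distance-based estimation of smooth regression operators from Gaussian functional data with correlated errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel, nearest-neighbor and radial local polynomial estimators of a regression operator $r$ at a curve $x$ see the explanatory curves only through their distances to $x$. This article determines how much smoothness such estimators can exploit. The design is centered Gaussian on a Hilbert space, with eigenvalues $k^{-a}\{\lambda+O(k^{-b})\}$, $a>1$, $b>0$. The errors are independent of the design and have short or long memory, and $r$ has Fréchet–Hölder smoothness $\beta>1$. For almost every $x$, the minimax mean squared error over all estimators based on the responses and the norm distances is of exact order $(\log n)^{1-a}(\log\log n)^{2/a-2}$, whatever $\beta$. Principal component semi-metrics do no better. A second distance, of Mahalanobis type, removes this barrier: a polynomial extrapolation of $\lceil\beta\rceil$ Nadaraya–Watson estimators then attains the unrestricted minimax rate $(\log n)^{(1-a)\beta}$. A single metric built from the covariance operator attains that rate up to a power of $\log\log n$.

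*Keywords:* Fréchet derivatives, Gaussian functional data, Local polynomial estimation, Minimax rate, Semi-metric, Short and long memory processes.

## 1. Introduction

Much of nonparametric functional data analysis rests on one device. To estimate a regression operator $r$ at a curve $x$, each explanatory curve is replaced by its distance to $x$, and the responses are weighted accordingly. This covers the kernel estimators of [10, 12] and the nearest-neighbor estimators of [15]. Their bias is generally of the first order in the bandwidth, so it is natural to ask whether the same distances can be used better when $r$ is smooth.

In finite dimension they can. Kernel estimators with several bandwidths may be combined to cancel bias terms [21]. For smooth design densities, extrapolating to distance zero gives the optimal rates at higher smoothness [19]; see also [7].

For functional data, Benhenni, Hajj Hassan and Su [2] proposed a local polynomial of degree $p$ in the distance. They stated a bias of order $h^{p+1}$ for fixed designs with correlated errors, and left random designs and semi-metrics open. Their analysis expands $r(y)$ in powers of $d(x,y)$ with scalar coefficients. Such an expansion requires $r$ to be radial about $x$ up to the remainder, and it fails for a nonzero linear operator. Bias reduction through several bandwidths is also studied in [5]. Minimax lower bounds for unrestricted estimators appear in [8, 17, 18], and optimal rates within a class of kernel estimators in [9]. The local linear and polynomial estimators of [3, 11, 14] use a growing number of coordinates of each curve. To our knowledge, the best accuracy obtainable from the distances themselves was unknown for Fréchet-smooth operators.

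Here we determine it for Gaussian designs whose eigenvalues decay regularly like a power. Let $h_n$ be the order of the distance from $x$ to the nearest sample curve. For smoothness $\beta>1$ and almost every $x$, the best error of an estimator based on norm distances is $h_n$ divided by an explicit power of $\log\log n$, and that power does not depend on $\beta$. The lower bound covers nonlinear estimators and holds even without noise. We then show that the barrier can be removed. Two distances give the optimal error $h_n^\beta$, and one suitably chosen metric nearly does. Finite differences of the first of these estimators give optimal rates for Fréchet derivatives in sufficiently regular directions, including the eigenfunction directions considered in [13].

Several tools are borrowed. Separate functions for localization and for fitting were used in [1], and regularized Mahalanobis distances are studied in [4]. Our lower bound combines exponential tilting, as in small ball theory [16], with a conditional quantile transformation [20].

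Section 2 introduces the model and the estimators, and Section 3 gives the assumptions and results. Section 4 specializes them to Brownian curves, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Distance-based estimation of the regression operator

Consider the model
$$Y_i=r(X_i)+\varepsilon_i,\qquad i\in\{1,\dots,n\}.$$
The $X_i$ are independent copies of a centered Gaussian vector $X$ in a separable Hilbert space $H$. Its covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal eigenbasis $(e_k)$. For $y\in H$, write $y_k=\langle y,e_k\rangle$. The errors are independent of the design and form a centered second order stationary process with unit variance. Their sample mean is $\bar\varepsilon_n$.

Fix $\beta>1$ and put $p=\lceil\beta\rceil-1$. The class $\mathcal F_\beta$ consists of the $p$ times Fréchet differentiable operators $r:H\to\mathbb R$ such that, for all $y,y'\in H$,
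$$\max_{0\le j\le p}\|D^jr(y)\|\le1,\qquad \|D^pr(y)-D^pr(y')\|\le\|y-y'\|^{\beta-p}.$$

For $q\in\{1,2,\dots,\infty\}$, the principal component semi-metric is given by $d_q^2(y,x)=\sum_{k\le q}(y_k-x_k)^2$, so that $d=d_\infty$ is the norm distance. An estimator of $r(x)$ is *based on $d_q$* if it is a measurable function of the $n$ pairs $(d_q(X_i,x),Y_i)$. This function may depend on $x$, $\Gamma$ and the law of the errors. The estimator is a *linear smoother* if it equals $\sum_i\omega_iY_i$, where the real weights $\omega_i$ are functions of the $n$ distances. The estimator of [2] is a linear smoother for every degree, kernel and bandwidth.

For a positive function $K$ on $H$, let
$$\widehat r_{NW}[K]=\sum_{i=1}^nK(X_i)Y_i\Big/\sum_{i=1}^nK(X_i).$$
We use three combinations of such estimators. Below, $a$ is the decay exponent of the eigenvalues, $c_0,c_1,c_2$ are small positive constants, and $\theta_n=c_0(\log n)^a$.

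**a) The norm distance.** Let $J=\lceil c_1\log\log n\rceil$ and $u_l=1+l/J$. With $T_{J+1}$ the Chebyshev polynomial, put
$$Q_J(y)=\frac{1-T_{J+1}(1-2y)}{2(J+1)^2y}.$$
Define $b_0,\dots,b_J$ by the partial fraction expansion
$$G(z)=\frac{(1+z)^JQ_J\{z/(1+z)\}}{\prod_{l=0}^J(1+u_lz)}=\sum_{l=0}^J\frac{b_l}{1+u_lz},\tag{1}$$
and set
$$\widehat r^{(1)}(x)=\sum_{l=0}^Jb_l\,\widehat r_{NW}\big[\exp\{-u_l\theta_nd^2(\cdot,x)\}\big].$$

**b) Two distances.** Let $\kappa=\exp(-\sqrt{\log n})$, and define
$$\delta^2(y,x)=\langle(\Gamma+\kappa I)^{-1}(y-x),y-x\rangle,\qquad K_s(y)=\exp\Big\{-\frac{\theta_n}{s}d^2(y,x)-\frac{1-s}{2s}\delta^2(y,x)\Big\}.$$
Fit a polynomial of degree $p$ in $s$ to the values $\widehat r_{NW}[K_s]$ at the nodes
$$s=1-l\kappa,\qquad l\in\{1,\dots,p+1\}.\tag{2}$$
Its value at $s=0$ is $\widehat r^{(2)}(x)$.

**c) One adapted metric.** Now take $\kappa=(\log n)^{-a\beta}$, both in $\delta$ and in (2), and let $m=\lfloor c_2\log n/\log\log n\rfloor$. Put
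$$\delta_*^2=\delta^2+\kappa^{-2p-3}d_m^2.$$
The same extrapolation, applied to the kernels $\exp\{-(1-s)\delta_*^2(\cdot,x)/(2s)\}$, defines $\widehat r^{(3)}(x)$. This is a linear smoother based on $\delta_*$ alone.

## 3. Asymptotic performance

### 3.1. Notations and assumptions

We assume throughout that, for some $a>1$ and $b,\lambda>0$,
$$\lambda_k=k^{-a}\{\lambda+O(k^{-b})\}.\tag{3}$$
The upper bounds require the target curve to be no rougher than the sample curves, viz.
$$\sum_{k\le N}x_k^2/\lambda_k=O(N).\tag{4}$$
The main lower bound concerns *typical* curves, for which
$$\sum_{k\le N}x_k^2/\lambda_k=N+O(N^{2/3}).\tag{5}$$
By the law of the iterated logarithm, almost every realization of $X$ satisfies (5), and hence (4).

When a condition on the dependence of the errors is needed, it is
$$\operatorname{var}(\bar\varepsilon_n)=O(n^{-\gamma})\quad\text{for some }\gamma>0.\tag{6}$$
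This holds for summable autocovariances, and for long memory autocovariances that decay like a power.

Let
$$\mathcal R_n(x)=\inf_{\widehat r}\sup_{r\in\mathcal F_\beta}E\{\widehat r-r(x)\}^2,$$
where the infimum runs over all estimators. We write $\mathcal R_n(x;d_q)$ when it is restricted to estimators based on $d_q$, and $\mathcal R_n^{\rm lin}(x;d)$ when it is restricted to linear smoothers based on $d$. Put
$$h_n=(\log n)^{-(a-1)/2},\qquad \eta_n=h_n(\log\log n)^{-(a-1)/a}.$$
The constants $c_0,c_1,c_2$ are taken small enough in terms of $\beta$, the eigenvalues and the constant in (4). All bounds are meant for large $n$, and $\asymp$ means that the ratio stays between two positive constants.

### 3.2. Asymptotic results

The main result gives the exact limit of estimation from norm distances.

**Theorem 1.** *Let $\beta>1$ and assume (3), (5) and (6). Then*
$$\mathcal R_n(x;d)\asymp\eta_n^2=(\log n)^{1-a}(\log\log n)^{2/a-2},$$
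*and $\widehat r^{(1)}(x)$ attains this rate. Moreover, $\inf_{1\le q\le\infty}\mathcal R_n(x;d_q)\ge c\,\eta_n^2$ for some $c>0$. The lower bound holds for arbitrary errors independent of the design, including zero errors.*

Thus all smoothness beyond the first order is worth only a fixed power of $\log\log n$. In particular, for these designs no choice of degree, kernel or bandwidth gives the estimator of [2] a worst-case mean squared error $O(h_n^{2+\epsilon})$ with $\epsilon>0$ at a typical curve.

At the mean curve, symmetry removes the linear part of the bias, and the barrier for linear smoothers moves to the second order.

**Theorem 2.** *Let $\beta>2$ and assume (3) and (6). Then $\mathcal R_n^{\rm lin}(0;d)\asymp\eta_n^4$, and $\widehat r^{(1)}(0)$ attains this rate.*

A second distance restores the full benefit of smoothness.

**Theorem 3.** *Let $\beta>1$ and assume (3) and (4). Then*
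$$\sup_{r\in\mathcal F_\beta}E\{\widehat r^{(2)}(x)-r(x)-\bar\varepsilon_n\}^2=O(h_n^{2\beta}).\tag{7}$$
*This remains true if $\Gamma$ is replaced in $\delta$ by $\widehat\Gamma=n^{-1}\sum_iX_i\otimes X_i$. If (6) also holds, then $\mathcal R_n(x)\asymp h_n^{2\beta}$, so $\widehat r^{(2)}(x)$ is rate optimal among all estimators.*

For a direction $v\in H$, consider the polynomial of degree $p$ through the points $(lh_n,\widehat r^{(2)}(x+lh_nv))$, $l\in\{0,\dots,p\}$. Let $\widehat r_j(x;v)$ be its $j$th derivative at zero.

**Corollary 1.** *Assume (3), and let both $x$ and $v\ne0$ satisfy (4). For $j\in\{1,\dots,p\}$ and every autocovariance function of the errors,*
$$\sup_{r\in\mathcal F_\beta}E\{\widehat r_j(x;v)-D^jr(x)[v,\dots,v]\}^2=O(h_n^{2(\beta-j)}).$$
*No estimator has a faster rate.*

Finally, one metric is nearly enough if it is adapted to the covariance operator.

**Theorem 4.** *Let $\beta>1$ and assume (3), (4) and (6). Then*
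$$\sup_{r\in\mathcal F_\beta}E\{\widehat r^{(3)}(x)-r(x)\}^2=O\big\{(\log\log n/\log n)^{(a-1)\beta}\big\}.$$

**Remark 1.** The proofs rest on the following mechanism. Localizing with $\exp(-\theta d^2)$ shrinks the $k$th coordinate of $E(X-x)$ by the factor $1/(1+2\theta\lambda_k)$. Since these factors differ, a linear operator can have local means close to zero at every usable bandwidth while its value at $x$ is much larger. The kernels $K_s$ instead multiply all the relevant factors by almost the same number $s$. The local mean of a Taylor polynomial is then nearly a polynomial in $s$, which is an averaged form of the scalar expansion sought in [2].

## 4. Application to Brownian curves

Let $X$ be Brownian motion in $L^2[0,1]$. Then $\lambda_k=\pi^{-2}(k-1/2)^{-2}$, so (3) holds with $a=2$. Table 1 collects the resulting rates. They are the same for Ornstein–Uhlenbeck errors and for stationary ARFIMA errors, since both satisfy (6).

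**Table 1.** Worst-case mean squared error over $\mathcal F_\beta$ for Brownian curves.

| Estimators | Target | Rate | Status |
|---|---|---|---|
| Based on the $L^2$ distance, $\beta>1$ | Almost every curve | $(\log n\,\log\log n)^{-1}$ | Exact |
| Linear smoothers in the $L^2$ distance, $\beta>2$ | Mean curve | $(\log n\,\log\log n)^{-2}$ | Exact |
| Based on $\delta_*$, $\beta>1$ | Curves satisfying (4) | $(\log\log n/\log n)^{\beta}$ | Upper bound |
| Based on $d$ and $\delta$, or unrestricted, $\beta>1$ | Curves satisfying (4) | $(\log n)^{-\beta}$ | Exact |

## 5. Further comments

For the designs studied here, the choice of distance decides whether higher smoothness improves the exponent of the rate. The memory of the errors enters the upper bounds only through $\bar\varepsilon_n$, which cancels when derivatives are estimated.

The results are asymptotic. The extrapolation weights are large, and we make no claim about moderate samples. Theorem 1 does not restrict procedures that also use the distances between sample curves. We do not know whether the factor $\log\log n$ in Theorem 4 is necessary for a single Hilbertian metric, or whether Theorem 2 extends to nonlinear estimators. Non-Gaussian designs and exponentially decaying eigenvalues are not covered.

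## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $r$, and $(g_k)$ are independent standard normal variables. Put $S(y)=d^2(y,x)$, $S=S(X)$ and $L(\theta)=Ee^{-\theta S}$.

Let $K(y)=\exp\{-\sum_ka_k(y_k-x_k)^2/2\}$, and reweight the law of $X$ by $K/EK(X)$. Completing the square shows that $X-x$ is then distributed as
$$W=\sum_k\{(s_k\lambda_k)^{1/2}g_k-s_kx_k\}e_k,\qquad s_k=(1+a_k\lambda_k)^{-1},\tag{8}$$
and that
$$-2\log EK(X)=\sum_k\{\log(1+a_k\lambda_k)+a_ks_kx_k^2\}.\tag{9}$$
We call the case $a_k=2\theta$, with $\theta>-1/(2\lambda_1)$, the *tilt* $\theta$.

Summing over dyadic blocks of indices, we obtain from (3) and (4) that, for $\theta\ge1$,
$$\sum_k(\lambda_k+x_k^2)\min\{1,(\theta\lambda_k)^{-1}\}\le C\theta^{1/a-1},\qquad-\log L(\theta)\le C\theta^{1/a}.\tag{10}$$
In particular, $L(3\theta_n)\ge n^{-1/2}$ when $c_0$ is small.

Let $N(\theta)=\operatorname{card}\{k:\lambda_k\ge1/\theta\}$, which is of order $\theta^{1/a}$. Then $\Pr(S<t)\le e^{\theta t}3^{-N(\theta)/2}$. Taking for $\theta$ a large multiple of $(\log n)^a$, we find $t_0=ch_n^2$ such that
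$$\Pr(S<t_0)\le n^{-2}.\tag{11}$$
This argument uses only the first $O(\log n)$ coordinates.

**Lemma 1.** *Let $0<K\le1$ be nonrandom, $\pi_K=EK(X)$ and $F_K=E\{K(X)r(X)\}/\pi_K$. If $|r|\le1$, then*
$$E\{\widehat r_{NW}[K]-F_K-\bar\varepsilon_n\}^2\le C/(n\pi_K).$$

**Proof.** Let $\omega_i$ be the Nadaraya–Watson weights. By Chebyshev's inequality, $\sum_iK(X_i)\ge n\pi_K/2$ outside an event of probability at most $4/(n\pi_K)$. We also have
$$E\Big[\sum_iK(X_i)\{r(X_i)-F_K\}\Big]^2\le4n\pi_K,\qquad\sum_i\omega_i^2\le\min\Big\{1,\frac1{\sum_iK(X_i)}\Big\}.$$
Hence $E\{\sum_i\omega_ir(X_i)-F_K\}^2$ and $E\sum_i\omega_i^2$ are both at most $C/(n\pi_K)$.

The variables $\omega_i'=\omega_i-1/n$ are exchangeable, independent of the errors, and sum to zero. Thus $E\omega_i'\omega_j'=-E(\omega_1')^2/(n-1)$ for $i\ne j$. Since $\sum_{i\ne j}E\varepsilon_i\varepsilon_j\ge-n$,
$$E\Big(\sum_i\omega_i'\varepsilon_i\Big)^2\le2nE(\omega_1')^2\le2E\sum_i\omega_i^2.\qquad\square$$

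The next lemma bounds the density of a Gaussian quadratic form from below at its mean. Bounds for the maximum of such densities are given in [6].

**Lemma 2.** *Let $W$ be a Gaussian vector in $H$ with arbitrary mean and with covariance of rank at least three. The density of $\|W\|^2$ at $t=E\|W\|^2$ is at least $c/t$, where $c$ is an absolute constant.*

**Proof.** The variance of $\|W\|^2$ is at most $2t^2$. It therefore suffices to bound from below the density at zero of the standardized variable. This variable has the form
$$Z=\sum_kZ_k,\qquad Z_k=\sigma_k(g_k^2-1)+\tau_kg_k,$$
where $\sigma_k,\tau_k\ge0$ and the variances $v_k=2\sigma_k^2+\tau_k^2$ sum to one. We have
$$|Ee^{iuZ_k}|=(1+4\sigma_k^2u^2)^{-1/4}\exp\Big\{-\frac{\tau_k^2u^2}{2(1+4\sigma_k^2u^2)}\Big\}\le(1+2v_ku^2)^{-1/4},\tag{12}$$
so the density of $Z$ is continuous.

If $\max_kv_k\le1/4$, concavity of the logarithm gives $|Ee^{iuZ}|\le(1+u^2/2)^{-1}$. Moreover, $E|Z_k|^3\le Cv_k^{3/2}$. By Lyapunov's theorem and dominated convergence, the density at zero tends to $(2\pi)^{-1/2}$ as $\max_kv_k\to0$. This settles the case $\max_kv_k\le\epsilon$, for some absolute $\epsilon\in(0,1/4)$.

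Otherwise, relabel so that $v_1>\epsilon$. As a function of $g_1$, the term $Z_1$ increases on $[-\tau_1/2,\infty)$, starting from a value at most $-\sigma_1-\tau_1^2/4\le-\epsilon/4$. It reaches any given level $R$ at a point bounded in terms of $R$ and $\epsilon$, with bounded slope up to that point. Its density is thus at least $c(R,\epsilon)>0$ on $[-\epsilon/4,R]$.

By the inequalities of Cantelli and Chebyshev, for a large absolute $R$ the probability that $1-R\le Z-Z_1\le\epsilon/8$ is bounded below by an absolute constant. Convolving the two laws gives the required bound near zero. $\square$

For the lower bounds, let $C_*$ and $A$ be large constants, to be chosen in this order, and put
$$\theta_*=C_*(\log n)^a,\quad J_*=\lceil A\log\log n\rceil,\quad\zeta=(\log n)^{-A},\quad\nu=\frac1{8\theta_*(J_*+1)^2}.$$
Note that $\nu^{1-1/a}\asymp\eta_n^2$.

**Lemma 3.** *Let $w_k=\lambda_k$, or let $w_k=x_k^2$ with $x$ satisfying (5). There are real numbers $\alpha_k$, vanishing unless $\nu/64\le\lambda_k\le1/(8\theta_*)$, such that*
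$$\max_k|\alpha_k|+\sum_k\alpha_k^2w_k\le C\nu^{1/a-1},\qquad\sum_k|\alpha_k|w_k\le C.$$
*Furthermore, the function*
$$M(\theta)=1-\sum_k\frac{\alpha_kw_k}{1+2\theta\lambda_k}$$
*satisfies $M(0)=0$, and $|M(\theta)|\le\zeta$ for all complex $\theta$ with $|\theta|\le\theta_*$.*

**Proof.** Put $B_{-1}=[1/8,1/4]$, $B_0=[3/8,1/2]$, and $B_i=[i,i+1/4]$ for $1\le i\le J_*$. Let
$$I_i=\{k:(\lambda_k/\nu)^{1/2}\in B_i\},\qquad m_i=\sum_{k\in I_i}w_k.$$
By (3), $I_i$ is an interval of integers whose elements are of order $N_i=\{\nu(i+2)^2\}^{-1/a}\ge c\log n$, and whose length is at least $cN_i/(i+2)$. Indeed, the errors $O(N_i^{1-b}+N_i^{2/3})$ coming from (3) and (5) are negligible, because $J_*=O(\log\log n)$. For either choice of $w_k$, it follows that
$$m_i\ge c\,\nu^{1-1/a}/(i+2).\tag{13}$$

Choose one index $k_i$ in each $I_i$, and write $\mu_i=\lambda_{k_i}=\nu y_i^2$. Partial fractions give
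$$\prod_i\frac{2\theta\mu_i}{1+2\theta\mu_i}=1-\sum_i\frac{\gamma_i}{1+2\theta\mu_i},\qquad\gamma_i=\prod_{j\ne i}(1-y_i^2/y_j^2)^{-1}.\tag{14}$$
We claim that $|\gamma_i|\le C(i+2)^{-2}$. For $i\le0$ this follows from $\prod_{j\ge1}\{1-1/(4j^2)\}>0$.

For $i\ge1$, compare the factors with $j\ge1$ to those of
$$\prod_{1\le j\le J_*,\,j\ne i}|1-i^2/j^2|^{-1}\le\prod_{j\ge1,\,j\ne i}|1-i^2/j^2|^{-1}=2.$$
The ratio of corresponding factors is at most $\exp\{1/(2j)+1/(3|j-i|)\}$ when $j\le2i$, and at most $1+2i/j^2$ when $j>2i$. The factors with $j\ge1$ therefore contribute at most $Ci^{7/6}$. Each of the two remaining factors is at most $1/(3i^2)$ in modulus, which proves the claim.

Now draw the $k_i$ independently, with $\Pr(k_i=k)=w_k/m_i$. For $k\in I_i$, set $\alpha_k=E(\gamma_i\mid k_i=k)/m_i$, with $\alpha_k=0$ if $w_k=0$. The bounds on the $\alpha_k$ follow from the claim and (13). The expectation of (14) is $M(\theta)$. Its left side vanishes at zero, and for $|\theta|\le\theta_*$ each factor has modulus at most $1/3$. Hence $|M(\theta)|\le3^{-J_*}\le\zeta$. $\square$

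**Proof of Theorem 1, upper bound.** For $y=\sin^2\phi$,
$$Q_J(y)=\frac{\sin^2\{(J+1)\phi\}}{(J+1)^2\sin^2\phi}.$$
Hence (1) gives $\sum_lb_l=G(0)=1$ and
$$|G(z)|\le\min\{1,(J^2z)^{-1}\},\qquad z\ge0.\tag{15}$$
The absolute values of the coefficients of $Q_J$ sum to at most $6^{J+1}$. Also,
$$\prod_{j\ne l}|1-u_j/u_l|\ge(2J)^{-J}\,l!\,(J-l)!\ge(4e)^{-J}.$$
Computing the residues in (1), we get $\sum_l|b_l|\le C^J$.

Let $W_l$ be the vector (8) under the tilt $u_l\theta_n$. By (10), $E\|W_l\|^2\le Ch_n^2$. A first order Taylor expansion gives
$$\sum_lb_lEr(x+W_l)=r(x)-Dr(x)\Big[\sum_kG(2\theta_n\lambda_k)x_ke_k\Big]+O\big(C^Jh_n^{\min(\beta,2)}\big).$$
By (10) and (15), the vector in brackets has squared norm at most $C(J^2\theta_n)^{1/a-1}\le C\eta_n^2$. The remainder is $o(\eta_n)$ when $c_1$ is small. By Lemma 1, the stochastic error has second moment $O\{C^{2J}n^{-1/2}+\operatorname{var}(\bar\varepsilon_n)\}$, which is $o(\eta_n^2)$. $\square$

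**Proof of Theorem 1, lower bound.** We construct $r_0,r_1\in\mathcal F_\beta$ with $|r_1(x)-r_0(x)|\ge c\eta_n$ such that the laws of $(d_q(X,x),r_j(X))$, $j\in\{0,1\}$, are within $6n^{-2}$ in total variation. Since the errors are independent of the design, the two laws of the observed pairs are then within $6/n$. The two-point inequality then gives the result.

Let $k_*\asymp\nu^{-1/a}$ be the largest index with $\lambda_k\ge\nu/64$. Suppose first that $q<k_*$. Let $\varphi$ be the unit vector in the direction of $\sum_{k>k_*}x_ke_k$. By (5), $\langle\varphi,x\rangle\asymp\eta_n$. The variable $\langle\varphi,X\rangle$ is symmetric and independent of $d_q(X,x)$, so the operators $\pm c\sin\langle\varphi,\cdot\rangle$ suffice.

From now on, let $q\ge k_*$. We replace $H$ by the span of its first $q$ basis vectors, so that $S(y)=d_q^2(y,x)$. Since $k_*/\log n\to\infty$, the bounds (10) and (11) hold uniformly in $q$.

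The letter $P$ denotes a power of $\log n$ that may change from line to line. Its exponent depends only on $a$ and $p$, and **not on $A$**. Thus each of the finitely many quantities $\zeta P$ below tends to zero once $A$ is large enough.

*Step 1: a linear operator with small local means.* Apply Lemma 3 with $w_k=x_k^2$. Let $\varphi$ be the unit vector proportional to $\sum_k\alpha_kx_ke_k$, and put $\ell(y)=\langle\varphi,y\rangle$. Since $M(0)=0$,
$$\ell(x)=\Big(\sum_k\alpha_k^2x_k^2\Big)^{-1/2}\ge c\eta_n.$$
Also $\ell(x)\to0$, because the support of $\varphi$ moves to infinity.

By (8), under the tilt $\theta$ the variable $\ell(X)$ is normal, with mean and variance
$$m(\theta)=\ell(x)M(\theta),\qquad v(\theta)=\sum_k\frac{\varphi_k^2\lambda_k}{1+2\theta\lambda_k}.$$
On the half-plane $\operatorname{Re}\theta>-1/(2\lambda_1)$, we have $|m(\theta)|\le C$ and
$$\operatorname{Re}v(\theta)\ge\frac{v(0)}{2(1+|\theta|/\theta_*)^2},\qquad v(0)\ge\frac{\nu}{64}\ge\frac1P.$$
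Let $f(z,t)$ be the joint density of $(\ell(X),S)$. For real $\theta$, and by analytic continuation on the whole half-plane,
$$\Lambda(\theta,z):=\int e^{-\theta t}f(z,t)\,dt=\frac{L(\theta)}{\sqrt{2\pi v(\theta)}}\exp\Big[-\frac{\{z-m(\theta)\}^2}{2v(\theta)}\Big].\tag{16}$$

Put $z_0=2\{v(0)\log n\}^{1/2}$, so that $1/P\le z_0\le1$, and put $t_1=(\log n)^2$. Define
$$\mathcal D_0=[-z_0,z_0]\times[t_0,t_1],\qquad\mathcal D=[-3z_0,3z_0]\times[t_0/2,2t_1].$$
By (11) and Gaussian tail bounds,
$$\Pr\{(\ell(X),S)\notin\mathcal D_0\}\le3n^{-2}.\tag{17}$$

*Step 2: a lower bound for the density.* Fix $(z,t)\in\mathcal D$. Let $W_{\theta,z}$ have the law of $X-x$ under the tilt $\theta$, conditionally on $\ell(X)=z$. This law is Gaussian. Conditioning reduces the covariance $\Sigma_\theta$ of (8), and shifts the mean by $\Sigma_\theta\varphi\,\{z-m(\theta)\}/v(\theta)$.

At $\theta=\theta_*/2$ we have
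$$\|\Sigma_\theta\varphi\|^2\le\frac{v(\theta)}{8\theta_*},\qquad v(\theta)\ge\frac{v(0)}2,\qquad|z-m(\theta)|\le4z_0.$$
Together with (10), this gives
$$E\|W_{\theta_*/2,z}\|^2\le C\theta_*^{1/a-1}+32(\log n)/\theta_*.$$
Choose $C_*$ so that the right side is less than $t_0/2$. This choice does not depend on $A$.

As $\theta\downarrow-1/(2\lambda_1)$, the variance of the first coordinate of $W_{\theta,z}$ tends to infinity, since $\varphi_1=0$. By continuity, there is $\theta_0\in(-1/(2\lambda_1),\theta_*/2)$ with $E\|W_{\theta_0,z}\|^2=t$.

Put $\Xi=e^{\theta_0t}\Lambda(\theta_0,z)$. The density of $\|W_{\theta_0,z}\|^2$ at $t$ is $f(z,t)/\Xi$, so Lemma 2 yields
$$f(z,t)\ge\Xi/P.\tag{18}$$

*Step 3: the density is almost even.* Write $\check f(z,t)=f(-z,t)$. We show that, on $\mathcal D$ and for every partial derivative $\partial$ of order between $0$ and $p+3$,
$$|\partial f|\le Pf,\qquad|\partial(f-\check f)|\le\zeta Pf,\tag{19}$$
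and that
$$f(z',t)\le Pf(z,t)\quad\text{if }|z|\le|z'|\le3z_0.\tag{20}$$

Keep $\theta_0$ fixed and write $\theta=\theta_0+iu$. The $N(\theta_*)\asymp\log n$ coordinates with $\lambda_k\ge1/\theta_*$ lie outside the support of $\varphi$. Under the tilt $\theta_0$, they remain independent after conditioning and have variance at least $1/(2\theta_*)$. As in (12), for every real $z'$,
$$|\Lambda(\theta,z')|\le\Lambda(\theta_0,z')(1+u^2/\theta_*^2)^{-N(\theta_*)/4}.\tag{21}$$
Fourier inversion gives
$$f(z',t')=\frac1{2\pi}\int e^{\theta t'}\Lambda(\theta,z')\,du.$$
By (16), applying $\partial$ multiplies the integrand by a factor of modulus at most $P(1+|u|)^C$. With (18) and (21), this proves the first bound in (19).

If $|z|\le|z'|\le3z_0$, then (16) and $|m(\theta_0)|\le\zeta$ give
$$\Lambda(\theta_0,z')\le e^{\zeta P}\Lambda(\theta_0,z)\le2\Lambda(\theta_0,z).\tag{22}$$
Hence $f(z',t)\le P\Xi$, which proves (20).

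For the remaining bound, use the identity
$$\Lambda(\theta,z)-\Lambda(\theta,-z)=\Lambda(\theta,z)\big\{1-e^{-2zm(\theta)/v(\theta)}\big\}.$$
If $|u|\le\theta_*/2$, then $|\theta|\le\theta_*$, so the factor in braces and its derivatives in $z$ are at most $\zeta P$. This range contributes at most $\zeta P\Xi$ to $|\partial(f-\check f)|$. For $|u|>\theta_*/2$, bound the two terms separately by (21) and (22). That range contributes at most $n^{-c}\Xi\le\zeta\Xi$. In view of (18), this proves (19).

*Step 4: an exact correction.* For each $t$, the functions $f(\cdot,t)$ and $\check f(\cdot,t)$ have the same integral over $[-3z_0,3z_0]$. Define $\psi$ on $\mathcal D$ by
$$\int_{-3z_0}^{z+\psi(z,t)}\check f(w,t)\,dw=\int_{-3z_0}^zf(w,t)\,dw.$$
The map $(z,t)\mapsto(z+\psi(z,t),t)$ is a bijection of $\mathcal D$ that carries the density $f$ to $\check f$.

To bound $\psi$, put
$$\Delta(z,t)=\frac1{\check f(z,t)}\int_{-3z_0}^z(f-\check f)(w,t)\,dw=-\frac1{\check f(z,t)}\int_z^{3z_0}(f-\check f)(w,t)\,dw.$$
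Use the first form for $z\le0$ and the second for $z\ge0$. Then (19) and (20) show that $\Delta$ and its derivatives up to order $p+1$ are at most $\zeta P$.

For $|z|\le2z_0$, the value $\psi(z,t)$ is the solution $w$ of
$$\Phi(w,z,t):=\int_0^w\frac{\check f(z+w',t)}{\check f(z,t)}\,dw'=\Delta(z,t).$$
By (19), on an interval $|w|\le1/P$ we have $1/2\le\partial_w\Phi\le2$, and the derivatives of $\Phi$ up to order $p+2$ are at most $P$. The inverse $\Psi$ of $\Phi$ in its first variable therefore exists on an interval of the same type, with derivatives up to order $p+2$ at most $P$. Thus
$$\psi(z,t)=\Psi\{\Delta(z,t),z,t\}.$$
Since $\Psi(0,z,t)=0$, the derivatives of $\Psi$ in $(z,t)$ alone are at most $P|\Delta|$ at this point. Every other term in the chain rule contains a derivative of $\Delta$. Hence $\psi$ and its derivatives up to order $p+1$ are at most $\zeta P$ for $|z|\le2z_0$.

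Let $\chi$ be a smooth function equal to one on $\mathcal D_0$, supported in the interior of $[-2z_0,2z_0]\times[t_0/2,2t_1]$, with derivatives up to order $p+1$ at most $P$. Set
$$\tilde\ell(y)=\ell(y)+(\chi\psi)\{\ell(y),S(y)\}.$$
On the support of the correction, $\|DS\|\le P$, $\|D^2S\|\le2$ and $D^3S=0$. The Fréchet derivatives of the correction up to order $p+1$ are therefore at most $\zeta P\le1$, for $A$ large.

By the definition of $\psi$ and by (17), the laws of $(\tilde\ell(X),S)$ and $(-\ell(X),S)$ are within $6n^{-2}$ in total variation. Moreover, $\tilde\ell(x)=\ell(x)$, because $S(x)=0$. For small $c$, the operators $r_0=-c\sin\ell$ and $r_1=c\sin\tilde\ell$ belong to $\mathcal F_\beta$ and have the required properties. $\square$

**Proof of Theorem 2.** For $x=0$, the vectors $W_l$ are centered. A second order expansion gives
$$\sum_lb_lEr(W_l)-r(0)=\frac12\sum_kD^2r(0)[e_k,e_k]\,\lambda_kG(2\theta_n\lambda_k)+O\big(C^Jh_n^{\min(\beta,3)}\big).$$
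By (10) and (15), this is $O(\eta_n^2)$ when $c_1$ is small. The stochastic error is negligible, as before.

For the lower bound, apply Lemma 3 with $w_k=\lambda_k$, and put
$$\ell(y)=\nu^{1-1/a}\Big(1-\sum_k\alpha_ky_k^2\Big).$$
This operator has bounded second derivative, and $\ell(0)\asymp\eta_n^2$. Let $f$ be the density of $S$, and let $g(t)=E\{\ell(X)\mid S=t\}$. By (8), the Laplace transforms of $f$ and $gf$ are $L$ and $\nu^{1-1/a}ML$.

Fix $t\in[t_0/2,2]$. As in Step 2, there is a tilt $\theta_0<\theta_*/2$ under which $S$ has mean $t$, and Lemma 2 gives $f(t)\ge e^{\theta_0t}L(\theta_0)/P$. The bound (21) holds with $L$ in place of $\Lambda$. Inverting both transforms and splitting at $|u|=\theta_*/2$, we obtain
$$|f^{(j)}|\le Pf,\qquad|(gf)^{(j)}|\le\zeta Pf,\qquad 0\le j\le p+1.$$
Hence $|g^{(j)}|\le\zeta P$ on $[t_0/2,2]$.

Fix a smooth function $\chi_0$ equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For $A$ large and $c$ small, the operator
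$$r(y)=c\,\chi_0\{S(y)\}\Big(\ell(y)-\big[1-\chi_0\{S(y)/t_0\}\big]g\{S(y)\}\Big)$$
belongs to $\mathcal F_\beta$. It satisfies $r(0)\asymp\eta_n^2$, and $E\{r(X)\mid S\}=0$ on $\{S\ge t_0\}$.

By (11), all squared distances are at least $t_0$ with probability at least $1-1/n$. On this event, every linear smoother has conditional mean zero given the distances. Its mean squared error is therefore at least $(1-1/n)r(0)^2$. $\square$

Theorems 3 and 4 share the following bias bound. Let $\mathcal EF$ denote the value at zero of the polynomial of degree $p$ that interpolates $F$ at the nodes (2). It is a linear combination of the values of $F$. Its coefficients sum to one, and their absolute values sum to $O(\kappa^{-p})$.

**Lemma 4.** *Assume (3) and (4). Let $\tau_k\in[0,1]$ and $\kappa_k=\kappa/(\lambda_k+\kappa)$. For $s\in[1/2,1]$, let $W(s)$ be the vector (8) with*
$$s_k=\frac{s\tau_k}{1-(1-s)\tau_k\kappa_k}.\tag{23}$$
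*If $r\in\mathcal F_\beta$ and $F(s)=Er\{x+W(s)\}$, then*
$$|\mathcal EF-r(x)|\le C\Big\{\sum_k\tau_k(\lambda_k+x_k^2)\Big\}^{\beta/2}+C\kappa^{(a-1)/(2a)}.$$

**Proof.** Let $W_0(s)$ be the vector (8) with $s_k=s\tau_k$, built from the same $g_k$. Then $W_0(s)=\sqrt s\,Z+sw$, where $Z$ is centered Gaussian and $w$ is nonrandom.

Let $T$ be the Taylor polynomial of degree $p$ of $r(x+\cdot)$ at zero. Since the odd moments of $Z$ vanish, $F_0(s)=ET\{W_0(s)\}$ is a polynomial in $s$ of degree at most $p$, with $F_0(0)=r(x)$. Thus $\mathcal EF_0=r(x)$.

Put
$$U^2=\sum_k\tau_k(\lambda_kg_k^2+x_k^2),\qquad V^2=\sum_k\kappa_k^2(\lambda_kg_k^2+x_k^2).$$
By (23), on $[1/2,1]$ the derivatives of $W$ and $W_0$ of orders $0,\dots,p$ have norm at most $CU$, and those of $W-W_0$ have norm at most $CV$.

The remainder $\rho=r(x+\cdot)-T$ satisfies $\|D^j\rho(y)\|\le\|y\|^{\beta-j}$ for $j\le p$. By the chain rule, the derivatives of $\rho\{W(s)\}$ up to order $p$ are at most $CU^\beta$. Those of $T\{W(s)\}-T\{W_0(s)\}$ are at most $CV(1+U)^p$.

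In Newton's interpolation formula, each divided difference is bounded by the corresponding derivative. Therefore
$$|\mathcal E(F-F_0)|\le\sum_{j=0}^p\sup_{[1/2,1]}|(F-F_0)^{(j)}|\le C\,E\{U^\beta+V(1+U)^p\}.$$
By Minkowski's inequality, each moment of $U$ is bounded by a constant times the corresponding power of $(EU^2)^{1/2}$. Finally, (10) with $\theta=1/\kappa$ gives $EV^2\le C\kappa^{1-1/a}$. $\square$

**Proof of Theorem 3.** The kernel $K_s$ has
$$a_k=\frac{2\theta_n}s+\frac{1/s-1}{\lambda_k+\kappa}.$$
Substitution in (8) gives exactly (23), with $\tau_k=(1+2\theta_n\lambda_k)^{-1}$. By Lemma 4 and (10), the deterministic error is $O(h_n^\beta)$.

At the nodes (2), $a_k\le4\theta_n+C\le6\theta_n$, so $EK_s(X)\ge L(3\theta_n)\ge n^{-1/2}$. By Lemma 1, after subtracting $\bar\varepsilon_n$ the stochastic error has second moment $O(\kappa^{-2p}n^{-1/2})$. This proves (7).

Now replace $\Gamma$ by $\widehat\Gamma$. By the resolvent identity, at the nodes each $\log K_s(X_i)$ changes by at most
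$$\Delta_n=C\kappa^{-1}\|\widehat\Gamma-\Gamma\|\max_iS(X_i).$$
Since $E\|\widehat\Gamma-\Gamma\|^4\le Cn^{-2}$ and $S$ has an exponential moment, $E\Delta_n^2\le C\kappa^{-2}n^{-1}(\log n)^2$. Each vector of Nadaraya–Watson weights changes in $\ell_1$ norm by at most $\min(2,e^{2\Delta_n}-1)\le C\Delta_n$. Given the design, each $Y_i$ has second moment at most $2$. Hence the estimator changes in mean square by $O(\kappa^{-2p}E\Delta_n^2)=o(h_n^{2\beta})$.

The lower bound is the usual empty ball argument, which we give for derivatives as well. For $0\le j\le p$, $v\ne0$ and $\chi_0$ as above, let
$$r_\pm(y)=\pm c\,t_0^{(\beta-j)/2}\chi_0\{S(y)/t_0\}\langle y-x,v\rangle^j.$$
Their derivatives of order $i\le p+1$ are $O(c\,t_0^{(\beta-i)/2})$, so $r_\pm\in\mathcal F_\beta$ for small $c$. By (11), both operators vanish at every sample curve with probability at least $1-1/n$. Yet their $j$th derivatives at $x$ in the direction $v$ differ by a positive multiple of $h_n^{\beta-j}$. The minimax risk for that derivative is therefore at least $ch_n^{2(\beta-j)}$. The case $j=0$ completes the proof. $\square$

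**Proof of Corollary 1.** The curves $x+lh_nv$ satisfy (4) with a common constant, so (7) holds uniformly for them. Write
$$\widehat r_j(x;v)=h_n^{-j}\sum_{l=0}^pd_{jl}\,\widehat r^{(2)}(x+lh_nv),$$
where the $d_{jl}$ are fixed numbers. For $j\ge1$ they sum to zero, so $\bar\varepsilon_n$ cancels. Taylor's formula gives
$$h_n^{-j}\sum_{l=0}^pd_{jl}\,r(x+lh_nv)=D^jr(x)[v,\dots,v]+O(h_n^{\beta-j}).$$
The upper bound now follows from (7), and the lower bound was proved above. $\square$

**Proof of Theorem 4.** For $k>m$, the factors $s_k$ are given by (23) with $\tau_k=1$. For $k\le m$, at the nodes (2) we have $s_k\le\kappa^{2p+2}/\lambda_k$. By (4), the first $m$ coordinates of $W$ then have total second moment at most $Cm\kappa^{2p+2}$.

Since $r$ is Lipschitz, setting these coordinates to zero changes the extrapolated mean by at most
$$C\kappa^{-p}(m\kappa^{2p+2})^{1/2}\le C\kappa^{1/2}\le Ch_n^\beta.$$
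Apply Lemma 4 with $\tau_k=\mathbf 1_{\{k>m\}}$. We have $\kappa^{(a-1)/(2a)}=h_n^\beta$, and (10) gives $\sum_{k>m}(\lambda_k+x_k^2)\le Cm^{1-a}$. The deterministic error is thus $O(m^{-(a-1)\beta/2})$.

At the nodes, $a_k\le C$ for $k>m$, and $a_k\le C\kappa^{-2p-2}$ for $k\le m$. By (4) and (9), each kernel $K$ satisfies
$$-\log EK(X)\le Cm\log(1/\kappa)\le\tfrac12\log n$$
when $c_2$ is small. Lemma 1 and (6) show that the stochastic error is negligible. $\square$
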